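# THE DAI–YUAN PROJECTION SCHEME WITH DISPLACEMENT MEMORY JAMS ONLY ON FLAT FACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Dai–Yuan scheme of Waziri et al. for convex constrained monotone equations in $\mathbf R^n$ builds its direction from the displacement of the projected iterates, and it safeguards the conjugate parameter in several ways. We determine when safeguards are needed. A solution is assumed to exist, and non-descent directions are restarted. The iteration then converges for every continuous monotone map and every sequence of nonnegative parameters, however large, if and only if the boundary of the constraint set contains no line segment. The same condition characterizes convergence of the unmodified Dai–Yuan formula on all Lipschitz monotone maps. We also characterize the maps for which all nonnegative parameters work on all sets. For Lipschitz maps with a solution in the interior of the set, we obtain iteration bounds that are independent of the parameters. Finally, we multiply the regularizing terms by the $p$-th power of the length of the displacement. Convergence on all sets is then guaranteed for Lipschitz maps exactly when $p<1/4$, and for continuous maps exactly when $p=0$.

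*2020 Mathematics Subject Classification.* 65H10, 90C30, 47H05.

*Key words and phrases.* Monotone equations, Dai–Yuan method, projection method, jamming, convex constraint.

## 1. Introduction

This article concerns the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbf R^n$ is closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbf R^n. \tag{2}$$

Such systems occur in complementarity problems and in sparse signal recovery [16].

For large $n$, a common approach combines a conjugate gradient (CG) direction $d_k$ with the hyperplane projection of Solodov and Svaiter [13], in the constrained form of Wang et al. [14]. Li and Li [7] developed methods of this kind from the Polak–Ribière–Polyak formula. Liu and Li [9] and Liu and Feng [8] started from the Dai–Yuan (DY) formula [3]. Drawing on Xue et al. [17] and Yuan et al. [19], Waziri et al. [15] proposed the modified DY method MDDYM, whose direction is

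$$d_k=-F(x_k)+\beta_ks_{k-1},\qquad s_{k-1}=x_k-x_{k-1}. \tag{3}$$

Its parameter has a correction term and a regularized denominator. These are designed to give sufficient descent and bounded directions:

$$F(x_k)^Td_k\le-\psi\|F(x_k)\|^2,\qquad \|d_k\|\le\vartheta. \tag{4}$$

Gonçalves and Menezes [5] and Ou and Li [11] gave general frameworks for safeguarded directions. More recently, Hamiss et al. [6] analyzed spectral CG projection methods without Lipschitz continuity, and Yoon et al. [18] obtained rates for the direction $-F(x_k)$ under weak smoothness assumptions. To our knowledge, the existing analyses of CG projection methods all rest on conditions of the type (4).

In minimization, $s_{k-1}$ is a multiple of $d_{k-1}$, so it does not matter which of the two is stored. In (3) it does matter, because two projections lie between $d_{k-1}$ and $s_{k-1}$. This raises the question studied here: *once the displacement is used as memory, can the scheme jam at all, and if so, how much safeguarding prevents it?*

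For solvable problems, with a restart at non-descent directions, the answers are as follows.

- For arbitrary $\beta_k\ge0$, the scheme can fail only by accumulating on a flat face of $\Omega$, at solutions of the associated variational inequality that are not zeros of $F$ (Theorem 3.5). Neither condition in (4) is assumed.
- The sets, and the maps, for which failure is impossible can be described exactly (Theorems 4.2 and 4.3). On every set with a flat face, the unmodified DY formula fails for some Lipschitz monotone map.
- If $F$ is Lipschitz and $\Omega$ has a solution in its interior, there are iteration bounds that do not involve $\beta_k$ (Theorem 3.6).
- On general sets, the regularization of [15] can be weakened by any power of $\|s_{k-1}\|$ below $1/4$ for Lipschitz maps. It cannot be weakened by any positive power for continuous maps. The correction term has no effect on either threshold (Theorem 4.4).

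Some related ideas are known. For $\Omega=\mathbf R^n$ and large $\beta_k$, the trial point approaches the extrapolation of Popov [12], and extrapolation along the displacement is used by Malitsky [10]. Dai [2] found a self-correcting property of the DY method in minimization, which is similar in spirit to Theorem 3.6. Our condition on maps is a weak form of paramonotonicity [1].

Section 2 describes the method, and Section 3 proves the convergence results. Section 4 shows that their hypotheses are sharp. Section 5 treats image de-blurring, and Section 6 concludes.

## 2. Preliminaries and the Proposed Method

We write $\|\cdot\|$ for the Euclidean norm, $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The solution set of (1) is denoted by $S$. Assumption (i) below is always in force, while (ii) is used only where stated.

**(i)** $F$ is continuous and monotone, and $S\neq\emptyset$.

**(ii)** $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.

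The projection $P_\Omega$ is nonexpansive and satisfies

$$(x-P_\Omega x)^T(q-P_\Omega x)\le0,\qquad\forall q\in\Omega. \tag{5}$$

We say that $\Omega$ *has a flat face* if its boundary in $\mathbf R^n$ contains a segment of positive length.

**Algorithm 1** (Displacement memory with a free parameter)

**Step 0.** Choose $x_0\in\Omega$, $\xi,\rho\in(0,1)$ and $\eta>0$. Set $k=0$.

**Step 1.** If $F_k=0$, stop.

**Step 2.** If $k=0$, put $d_0=-F_0$. Otherwise choose any $\beta_k\ge0$ and form (3). If $F_k^Td_k\ge0$, restart with $\beta_k=0$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\xi\rho^i:i\ge0\}$ for which $z=x_k+\alpha d_k$ satisfies $F(z)\ne0$ and

$$-F(z)^Td_k\ge\eta\alpha\|F(z)\|\,\|d_k\|^2. \tag{6}$$

Put $z_k=x_k+\alpha_kd_k$.

**Step 4.** With $w_k=F(z_k)/\|F(z_k)\|$ and $h_k=w_k^T(x_k-z_k)$, set $x_{k+1}=P_\Omega(x_k-h_kw_k)$.

**Step 5.** Increase $k$ by one and return to Step 1.

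A run *succeeds* if it stops or converges to a point of $S$. Otherwise it *fails*.

Two choices of the parameter are of particular interest. The first is the unmodified formula

$$\beta_k^{DY}=\frac{\|F_k\|^2}{s_{k-1}^Ty_{k-1}},$$

taken to be zero when its denominator vanishes. For the second, fix $p,\mu,\theta,\bar m\ge0$ with $\tau:=\max\{\theta,\bar m\}>0$, and put

$$\beta_k^{(p)}=\frac{\|F_k\|^2}{\Phi_k}\max\Big\{0,\,1-\mu\frac{F_k^Ts_{k-1}}{\Phi_k}\Big\}, \tag{7}$$

$$\Phi_k=\max\Big\{\theta\|F_k\|\|s_{k-1}\|^{1+p},\ \ s_{k-1}^Ty_{k-1}+\bar m\|F_k\|\|s_{k-1}\|^{1+p},\ \ \frac{\mu\|F_k\|^2}{F_k^Ty_{k-1}}\Big\}. \tag{8}$$

The last entry is omitted when $F_k^Ty_{k-1}=0$.

The parameter of MDDYM is $\beta_k^{(0)}$. For $\mu>1/4$ it never causes a restart [15, Lemma 3.1]. Step 4 follows formula (11) of [15]; the algorithm listing there has $z_k$ misprinted for $F(z_k)$. We reject trial points with $F(z)=0$ so that Step 4 is always defined. Stopping at such a point when it is feasible would change none of our results.

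## 3. Global Convergence for an Arbitrary Parameter

Fix $x^*\in S$ and put

$$R=\|x_0-x^*\|,\qquad u_k=d_k/\|d_k\|,\qquad r_k=\|z_k-x_k\|,\qquad\sigma_k=\|s_k\|.$$

For a trial point $z=x_k+ru_k$, the test (6) reads

$$-F(z)^Tu_k\ge\eta r\|F(z)\|. \tag{9}$$

The first lemma is essentially the argument of [13].

**Lemma 3.1.** *The line search is finite, and*

$$\eta r_k^2\le h_k\le r_k,\qquad h_k\le w_k^T(x_k-x^*), \tag{10}$$

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2, \tag{11}$$

$$\frac{\eta^2r_k^4}{2R}\le\sigma_k\le h_k. \tag{12}$$

*In particular $r_k\le1/\eta$ and $s_k\ne0$. In an infinite run, $r_k\to0$.*

*Proof.* Since $F_k^Tu_k<0$, continuity gives (9) and $F(z)\ne0$ for all small $r$. The bounds $\eta r_k^2\le h_k\le r_k$ follow from $h_k=-r_kw_k^Tu_k$. Monotonicity gives $w_k^T(z_k-x^*)\ge0$, which completes (10).

Expanding $\|x_k-h_kw_k-x^*\|^2$ and using nonexpansiveness gives (11). Nonexpansiveness also gives $\sigma_k\le h_k$. The difference of squares in (11) is at most $2R\sigma_k$, so $h_k^2\le2R\sigma_k$ and (12) follows. Finally, $\sum h_k^2\le R^2$ by (11). □

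We shall use the three cosines

$$\bar\kappa_k=-\frac{w_k^Ts_k}{\sigma_k},\qquad\kappa_k=-\frac{F_k^Ts_{k-1}}{\|F_k\|\sigma_{k-1}},\qquad c_k=-\frac{F_k^Tu_k}{\|F_k\|},$$

together with

$$\gamma_k=\frac{\beta_k\sigma_{k-1}}{\|F_k\|},\qquad\omega_k=\Big\|\frac{F_{k+1}}{\|F_{k+1}\|}-w_k\Big\|.$$

Here $\beta_k$ is the value after a possible restart. The next lemma bounds the angle of the displacement in terms of the geometry of $\Omega$, whatever the quality of $d_k$.

**Lemma 3.2.** *We have $\bar\kappa_k>0$ and*

$$\bar\kappa_k\ge\frac{w_k^T(x_k-q)}{\|x_k-q\|+h_k},\qquad\forall q\in\Omega. \tag{13}$$

*Proof.* By (5), $(s_k+h_kw_k)^T(q-x_k-s_k)\ge0$. The choice $q=x_k$ gives $\bar\kappa_k\ge\sigma_k/h_k>0$. For general $q$,

$$h_kw_k^T(x_k-q)\le s_k^T(q-x_k)-h_kw_k^Ts_k\le\sigma_k(\|x_k-q\|+h_k).$$

Combining the two inequalities proves (13). □

**Lemma 3.3.** *For $k\ge1$,*

$$c_k\ge\frac{1+\gamma_k\kappa_k}{1+\gamma_k}\ge\kappa_k,\qquad\|d_k\|\ge(1+\gamma_k\kappa_k)\|F_k\|, \tag{14}$$

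$$\kappa_k\ge\bar\kappa_{k-1}-\omega_{k-1},\qquad\omega_{k-1}\le\frac{2\|F_k-F(z_{k-1})\|}{\|F_k\|}. \tag{15}$$

*If $\alpha_k<\xi$, then the point $z_k'=x_k+\rho^{-1}r_ku_k$ satisfies*

$$c_k\|F_k\|\le\|F(z_k')-F_k\|+\eta\rho^{-1}r_k\|F(z_k')\|. \tag{16}$$

*Proof.* We have $-F_k^Td_k=(1+\gamma_k\kappa_k)\|F_k\|^2>0$ and $\|d_k\|\le(1+\gamma_k)\|F_k\|$. These give (14). The bounds (15) follow from the Cauchy–Schwarz and triangle inequalities. If $\alpha_k<\xi$, then $z_k'$ was rejected, so $-F(z_k')^Tu_k\le\eta\rho^{-1}r_k\|F(z_k')\|$. This gives (16). □

**Lemma 3.4.** *In a failing run, $\inf_k\|F_k\|>0$ and $\omega_k\to0$. Moreover, $c_k\to0$ along any infinite set of indices on which $1+\gamma_k\kappa_k\ge1/2$. Under (ii), $\omega_k=O(r_k)$, and $c_k=O(r_k)$ on that set.*

*Proof.* The iterates are bounded by (11). If $\inf\|F_k\|=0$, some cluster point lies in $S$. Applying (11) to that point shows that the whole sequence converges to it, so the run succeeds. Hence $\inf\|F_k\|>0$.

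We have $\|x_{k+1}-z_k\|\le2r_k\to0$, and $F$ is uniformly continuous on bounded sets. Thus (15) gives the claims about $\omega_k$.

On the given index set, $\|d_k\|$ is bounded away from zero by (14). Therefore $\alpha_k=r_k/\|d_k\|\to0$ there, and (16) gives the claims about $c_k$. □

**Theorem 3.5.** *Let $\beta_k\ge0$ be arbitrary. If the run fails, every cluster point $\bar x$ of $\{x_k\}$ satisfies*

$$F(\bar x)\ne0,\qquad F(\bar x)^T(q-\bar x)\ge0\quad\forall q\in\Omega. \tag{17}$$

*For every $x^*\in S$ we then have $F(\bar x)^T(\bar x-x^*)=0$, and the segment $[x^*,\bar x]$ lies in the boundary of $\Omega$.*

*Consequently, every run succeeds in each of the following cases:*

*(a) $\Omega$ has no flat face;*

*(b) $S$ meets the interior of $\Omega$;*

*(c) $F(x)^T(x-x^*)>0$ whenever $F(x^*)=0\ne F(x)$.*

*Proof.* Consider a failing run. Suppose that $\bar\kappa_{k-1}\ge\kappa>0$ for infinitely many $k$. By (15) and Lemma 3.4, $\kappa_k\ge\kappa/2$ for all large such $k$. Then $1+\gamma_k\kappa_k\ge1$, and $c_k\ge\kappa/2$ by (14). This contradicts Lemma 3.4. Hence $\bar\kappa_k\to0$.

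Let $x_k\to\bar x$ along a subsequence. Then $F(\bar x)\ne0$ by Lemma 3.4. Along this subsequence, $h_k\to0$ and $w_k\to F(\bar x)/\|F(\bar x)\|$. Passing to the limit in (13) for $q\ne\bar x$ gives (17).

Taking $q=x^*$ in (17) and using (2), we obtain $F(\bar x)^T(\bar x-x^*)=0$. Thus the distinct points $x^*,\bar x\in\Omega$ lie on the supporting hyperplane in (17). Each of (a), (b) and (c) excludes this. □

In case (b) the argument is quantitative: a poor step is always followed by a good one. We treat both (6) and the other standard test

$$-F(z)^Td_k\ge\eta\alpha\|d_k\|^2. \tag{18}$$

**Theorem 3.6.** *Assume (ii), and suppose that $\Omega$ contains the ball of radius $\delta>0$ about $x^*$. Put $\Gamma=\delta/(R+\delta)$, or $\Gamma=1$ if $\Omega=\mathbf R^n$. Let*

$$\Lambda=\max\{9L,\ 1/\xi,\ 2(L+\bar\eta)/\rho\},$$

*where $\bar\eta=2\eta LR$ for (6) and $\bar\eta=\eta$ for (18). For arbitrary $\beta_k\ge0$, after $2N$ iterations,*

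$$\min_{k<2N}\|F_k\|\le\frac{\Lambda}{\Gamma}\Big(\frac{R^2}{\eta^2N}\Big)^{1/4}\ \text{ for (6)},\qquad\min_{k<2N}\|F_k\|\le\frac{2\Lambda^2R}{\eta\Gamma^2\sqrt N}\ \text{ for (18)}.$$

*Proof.* With either test, we have $0<\sigma_k\le h_k\le r_k$, the second part of (10), and (11), (13), (14), (15). Taking $q=x^*-\delta w_k$ in (13) gives

$$\bar\kappa_k\ge\frac{h_k+\delta}{R+\delta+h_k}\ge\frac{\delta}{R+\delta}.$$

Hence $\bar\kappa_k\ge\Gamma$, where for $\Omega=\mathbf R^n$ we let $\delta\to\infty$.

Next, for $k\ge1$,

$$r_k\ge\min\Big\{\xi\|d_k\|,\ \frac{\rho c_k\|F_k\|}{L+\bar\eta}\Big\}. \tag{19}$$

This is clear if $\alpha_k=\xi$ or $r_k/\rho>\|F_k\|/L$. Otherwise $\|F(z_k')\|\le2\|F_k\|\le2LR$, and (19) follows from (16). For (18), the same argument applies without the factor $\|F(z_k')\|$.

Call $k$ *good* if $r_k\ge\Gamma\|F_k\|/\Lambda$. If $k$ is not good, then $Lr_k\le\Gamma\|F_k\|/9$. Hence $\|F_{k+1}\|\ge\frac89\|F_k\|$ and

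$$\omega_k\le\frac{4Lr_k}{\|F_{k+1}\|}\le\frac\Gamma2.$$

By (14) and (15), $c_{k+1}\ge\kappa_{k+1}\ge\Gamma/2$ and $\|d_{k+1}\|\ge\|F_{k+1}\|$. By (19), $k+1$ is good. So at least $N$ of the first $2N$ indices are good.

At a good index, (6) gives $h_k\ge\eta\Gamma^2\|F_k\|^2/\Lambda^2$, while (18) gives

$$h_k\ge\frac{\eta r_k^2}{\|F_k\|+Lr_k}\ge\frac{\eta\Gamma^2\|F_k\|}{2\Lambda^2}.$$

Both bounds now follow from $\sum h_k^2\le R^2$. □

The second bound has the same order as the classical residual bound for the extragradient method. From now on we use only (6), and $\Omega$ is again arbitrary.

**Theorem 3.7.** *Let $\beta_k=\beta_k^{(p)}$, with any $\mu\ge0$. Every run succeeds if $p=0$, or if $0<p<1/4$ and (ii) holds.*

*Proof.* Consider a failing run. Write $\sigma=\sigma_{k-1}$, and take $k$ so large that $\sigma\le1$. By (2) and (8), $\Phi_k\ge\tau\|F_k\|\sigma^{1+p}$. Therefore (7) gives

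$$\gamma_k\le\frac{\sigma^{-p}}\tau\Big(1+\frac{\mu\max\{\kappa_k,0\}}{\tau\sigma^p}\Big).$$

Put $C=\tau^{-1}(1+\mu/\tau)$. There are two cases.

1. If $\kappa_k\ge\sigma^p$, then $1+\gamma_k\kappa_k\ge1$ and $c_k\ge\sigma^p$.

2. If $\kappa_k<\sigma^p$, then $\gamma_k\le C\sigma^{-p}$. Since $\bar\kappa_{k-1}>0$, (15) gives $\gamma_k\kappa_k\ge-C\sigma^{-p}\omega_{k-1}$. This lower bound tends to zero. For $p=0$ this follows from Lemma 3.4. For $0<p<1/4$ it follows from $\omega_{k-1}=O(r_{k-1})=O(\sigma^{1/4})$, where we used (12).

In both cases, for all large $k$,

$$1+\gamma_k\kappa_k\ge\frac12,\qquad c_k\ge\frac{\sigma_{k-1}^p}{2(1+C)}.$$

If $p=0$, this contradicts Lemma 3.4. Otherwise Lemma 3.4 and (12) give $\sigma_{k-1}^p=O(r_k)=O(\sigma_k^{1/4})$. Thus $\sigma_k\ge C'\sigma_{k-1}^{4p}$ for some $C'>0$. Since $4p<1$ and $\sigma_k\to0$, it follows that $\sigma_k>\sigma_{k-1}$ for all large $k$. This is impossible for a positive sequence tending to zero. □

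In particular, the theorem covers the value $\mu=1/4$. That value is allowed in [15], but the descent constant $1-1/(4\mu)$ used there vanishes at it.

## 4. Counterexamples and Discussions

Throughout this section, the line search constants $\xi,\rho,\eta$ are arbitrary and fixed.

Suppose that $\Omega$ has a flat face. A supporting hyperplane at the midpoint of a boundary segment contains the whole segment. After an isometry, we may therefore write points as $(a,v,x')\in\mathbf R\times\mathbf R\times\mathbf R^{n-2}$ and assume that

$$\{(a,0,0):0\le a\le a_0\}\subset\Omega\subset\{v\ge0\} \tag{20}$$

for some $a_0>0$. For $\lambda>0$, let $G(a,v,x')=\lambda(-v,a,x')$.

**Lemma 4.1.** *Assume (20). Apply Steps 3 and 4 with the map $G$, the point $(a,0,0)$ and the direction $d=-\lambda a(\gamma,1,0)$, where $0<a\le a_0$ and $\gamma\ge0$. Put*

$$t=\lambda\alpha,\qquad Q=\sqrt{t^2+(1-t\gamma)^2}.$$

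*The trial point is $a(1-t\gamma,-t,0)$, and it is accepted exactly when*

$$\eta\,a\,t\,Q\,(1+\gamma^2)\le1. \tag{21}$$

*If the accepted value satisfies $t\gamma\le1/2$, the new iterate is $(a-\sigma,0,0)$, where*

$$\frac{at^2}{1+t^2}\le\sigma=\frac{at^2}{Q^2}\le4at^2. \tag{22}$$

*Proof.* At the trial point $z$ we have $G(z)=\lambda a(t,1-t\gamma,0)$ and $-G(z)^Td=\lambda^2a^2$. This gives (21).

The point to be projected is $(a-at^2/Q^2,\ -at(1-t\gamma)/Q^2,\ 0)$. For $t\gamma\le1/2$, its projection onto $\{v\ge0\}$ is $(a-\sigma,0,0)$. This point belongs to $\Omega$, so it is also the projection onto $\Omega$. Finally, $1/4\le Q^2\le1+t^2$. □

**Theorem 4.2.** *For a nonempty closed convex set $\Omega$, the following are equivalent.*

*(a) $\Omega$ has no flat face.*

*(b) Every run succeeds, for every $F$ satisfying (i) and every choice of $\beta_k\ge0$.*

*(c) Every run with $\beta_k=\beta_k^{DY}$ succeeds, for every $F$ satisfying (i) and (ii).*

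*Proof.* Theorem 3.5 shows that (a) implies (b), and (b) clearly implies (c). Assume now that (20) holds. We construct a nondecreasing Lipschitz function $g$ with $g(0)=0$ such that the unmodified method fails for

$$F(a,v,x')=\lambda\,(g(a)-v,\ a,\ x').$$

This map is monotone and Lipschitz, and its only zero is the origin.

*The iterates.* Let $\delta>0$ be small. Implied constants below depend only on $a_0,\eta,\rho$. Put $\lambda=\delta^{3/2}/\xi$, so that the trial values of $t$ are $\delta^{3/2}\rho^i$. Let $\delta_0=\delta$. For $k\ge1$, choose

$$0<\delta_k\le\delta_{k-1}^5\quad\text{with}\quad\delta^{3/2}/\delta_k\in\{\rho^{j+1/2}:j\in\mathbf Z\}.$$

Put $g_k=a_0\delta_k$. Define $t_k$, $\sigma_k$ and $a_{k+1}=a_k-\sigma_k$ by applying Lemma 4.1 with $a=a_k$ and $\gamma=\hat\gamma_k$, where

$$\hat\gamma_0=\delta,\qquad\hat\gamma_k=\frac{g_k}{a_k}+\frac{a_k^2+g_k^2}{a_k(g_{k-1}-g_k)}\quad(k\ge1). \tag{23}$$

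For small $\delta$, the first trial is accepted at $k=0$. Thus $t_0\hat\gamma_0=\delta^{5/2}$ and $\sigma_0\asymp\delta^3$.

Let $k\ge1$, and suppose that $(1-\delta)a_0\le a_k\le a_0$. Then $\hat\gamma_k=(1+O(\delta))/\delta_{k-1}$. For $k=1$, every trial value satisfies $t\hat\gamma_k=O(\delta^{1/2})$. For $k\ge2$, every trial value satisfies $t\hat\gamma_k=(1+O(\delta))\rho^{j+1/2}$ for some integer $j$. In both cases,

$$Q\ge|1-t\hat\gamma_k|\ge(1-\sqrt\rho)/2.$$

Hence (21) gives $t_k=O(\delta_{k-1}^2)$, and in particular $t_k\hat\gamma_k\le1/2$.

Conversely, for a small constant $c>0$, every trial value $t\le c\delta_{k-1}^2$ has $Q\le\sqrt2$ and satisfies (21). The first trial value exceeds $c\delta_{k-1}^2$, so $t_k\ge\rho c\delta_{k-1}^2$. By (22),

$$t_k\hat\gamma_k\asymp\delta_{k-1},\qquad\sigma_k\asymp\delta_{k-1}^4. \tag{24}$$

Thus $a_0-a_{k+1}=O(\delta^3)$, which closes the induction. Consequently $a_k$ decreases to some $\bar a>0$.

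*The function $g$.* Set $g=0$ on $(-\infty,\bar a]$ and $g=g_0$ on $[a_0,\infty)$. Set $g(a_k)=g_k$ and interpolate linearly between these points. By (24), the slopes $(g_k-g_{k+1})/\sigma_k$ are $O(\delta_{k-1})$ for $k\ge1$. So $g$ is nondecreasing and Lipschitz.

*Verification.* We have $a_0-\bar a=O(\delta^3)$ and $a_k-\bar a=O(\delta_{k-1}^4)$ for $k\ge1$. For small $\delta$, this gives $a_kt_k\hat\gamma_k>a_k-\bar a$ for every $k\ge0$. Every trial point examined therefore has first coordinate below $\bar a$, where $F=G$.

At $x_k=(a_k,0,0)$ we have $F_k=\lambda(g_k,a_k,0)$. For $k\ge1$,

$$s_{k-1}^Ty_{k-1}=\lambda\sigma_{k-1}(g_{k-1}-g_k)>0.$$

By (23), the DY direction is exactly $-\lambda a_k(\hat\gamma_k,1,0)$, and so is $d_0$ for $k=0$. These are descent directions. Thus $\{x_k\}$ is the actual run, and it converges to $(\bar a,0,0)\notin S$. □

**Theorem 4.3.** *Let $F$ be continuous and monotone. The following are equivalent.*

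*(a) $F(x)^T(x-x^*)>0$ whenever $F(x^*)=0\ne F(x)$.*

*(b) Every run succeeds, for every closed convex $\Omega$ containing a zero of $F$ and every choice of $\beta_k\ge0$.*

*Proof.* By Theorem 3.5, (a) implies (b).

For the converse we need a folklore fact: if $(F(x)-F(y))^T(x-y)=0$, then $F$ is affine on $[x,y]$. To see this, let $x_t=(1-t)x+ty$ and $f_t=(1-t)F(x)+tF(y)$ for $t\in[0,1]$. For every $z$,

$$(F(z)-f_t)^T(z-x_t)=(1-t)(F(z)-F(x))^T(z-x)+t(F(z)-F(y))^T(z-y)\ge0.$$

Letting $z\to x_t$ from all directions gives $F(x_t)=f_t$.

Now suppose that $F(x^*)=0\ne F(x_0)$ and $F(x_0)^Te=0$, where $e=x_0-x^*$. Take $\Omega=[x^*,x_0]$. By the fact above, $F^Te=0$ on $\Omega$.

The point $x^*$ is the only zero on the line containing $\Omega$. Otherwise $F$ would be affine on the smallest segment containing $x_0$ and two zeros, which forces $F(x_0)=0$.

Next, $x_1\ne x^*$. Indeed, if $x_1=x^*$, then $\|e\|=\sigma_0\le h_0\le w_0^Te$ by (10) and (12). This forces $w_0=e/\|e\|$. But then $h_0=\alpha_0w_0^TF_0=0$, which is impossible.

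Let $k\ge1$ and $x_k\ne x^*$. Since $F_k^Ts_{k-1}=0$, no restart occurs. As $\beta_k\to\infty$, we have $u_k\to\hat s:=s_{k-1}/\sigma_{k-1}$. Choose a grid $\mathcal G=\{l\rho^j:j\in\mathbf Z\}$, with $l>0$, that does not contain $\|x_k-x^*\|$. Let $\beta_k\to\infty$ through values for which $\xi\|d_k\|\in\mathcal G$. All trial lengths then belong to $\mathcal G$.

For fixed $r\in\mathcal G$, the trial point tends to $\hat z=x_k+r\hat s$. Here $F(\hat z)\ne0$, and $F(\hat z)^T\hat s\ge F_k^T\hat s=0$ by (2). So (9) eventually fails at the length $r$. Lengths above $1/\eta$ are always rejected, and $\mathcal G$ has only finitely many points in any compact subset of $(0,\infty)$. Hence $r_k\to0$ along these values of $\beta_k$.

We can therefore choose the $\beta_k$ successively so that $\sigma_k\le r_k\le2^{-k-1}\|x_1-x^*\|$. Then $\|x_k-x^*\|\ge\|x_1-x^*\|/2$ for all $k\ge1$, and the run fails. □

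It remains to find how much regularization a flat face requires.

**Theorem 4.4.** *Fix $\mu,\theta,\bar m\ge0$ with $\tau>0$, and let $\beta_k=\beta_k^{(p)}$.*

*(a) All runs succeed on all problems satisfying (i) and (ii) if and only if $p<1/4$. For $p\ge1/4$, there is a failing run with a linear map on $\mathbf R^2_+$.*

*(b) All runs succeed on all problems satisfying (i) if and only if $p=0$. For $p>0$, there is a failing run with a continuous monotone map on $\mathbf R^3_+$.*

*Proof.* The positive statements are Theorem 3.7.

**Part (a).** Let $p\ge1/4$, $F(a,v)=(-v,a)$ and $\Omega=\mathbf R^2_+$. Put

$$a_*=\max\{2/\eta,\ 32\eta^{-2}\max\{1,\tau^4\}\},$$

and start at $(a_0,0)$ with $a_0\ge a_*+1$. We show by induction that $x_k=(a_k,0)$, that $a_k$ is strictly decreasing with $a_k\ge a_*$, and that $\sigma_k\le2^{-k-1}$.

For $k\ge1$, such iterates satisfy

$$s_{k-1}^Ty_{k-1}=F_k^Ts_{k-1}=0,\qquad F_k^Ty_{k-1}<0.$$

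Hence $\Phi_k=\tau a_k\sigma_{k-1}^{1+p}$, and $d_k=-a_k(\gamma_k,1)$ with $\gamma_k=\sigma_{k-1}^{-p}/\tau$. The direction $d_0$ has the same form with $\gamma_0=0$.

Apply Lemma 4.1 with $\lambda=1$. Since $a_kt_k\gamma_k\le r_k\le1/\eta$, we have $t_k\gamma_k\le1/2$ and $Q\ge1/2$. By (21) and (22),

$$\sigma_k\le\frac{16}{\eta^2a_k(1+\gamma_k^2)^2}.$$

This gives $\sigma_0\le1/2$ and, for $k\ge1$, $\sigma_k\le\frac12\sigma_{k-1}^{4p}\le\frac12\sigma_{k-1}$. Therefore $a_{k+1}\ge a_0-1\ge a_*$, which closes the induction. The run fails, since the only zero is the origin.

**Part (b).** Let $p>0$ and $\Omega=\mathbf R^3_+$. We use the map

$$F(a,v,b)=\Big(-\frac v2,\ \ \frac a2+\frac v{2\xi},\ \ g(b)\Big).$$

It is monotone whenever $g$ is nondecreasing. We construct $g$ together with the iterates $x_k=(a_k,0,b_k)$. Write $f_k=a_k/2$, so that $F_k=(0,f_k,g(b_k))$, and put $\ell_k=h_k/\|F(z_k)\|$.

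*The first step.* Let $f=\min\{1/2,1/(2\eta)\}$, $x_0=(2f,0,1)$ and $\varepsilon_0=f$. Set $g=f$ on $[1-\xi f,\infty)$. At the first trial point, $F$ equals $f(\xi/2,1/2,1)$, and (6) holds. Hence $\ell_0=6\xi/(5+\xi^2)\in(\xi,1)$. It follows that

$$x_1=(a_1,0,b_1),\qquad a_0/2<a_1<a_0,\qquad b_1\in I_1:=(1/2,\ 1-\xi f).$$

Set $g=-\varepsilon_{-1}$ on $(-\infty,1/2]$, where $\varepsilon_{-1}>\varepsilon_0$ is large enough for (25) below to hold at $k=1$.

*The induction hypothesis.* At stage $k\ge1$, put $\varsigma=(-1)^k$. "Side $\varsigma$" means the right side if $\varsigma=1$ and the left side if $\varsigma=-1$. We assume the following.

- The function $g$ is defined, continuous and nondecreasing outside an open interval $I_k\subset I_1$ that contains $b_k$.
- It equals $\varsigma\varepsilon_{k-2}$ at the endpoint of $I_k$ on side $\varsigma$. It equals $-\varsigma\varepsilon_{k-1}$ at the other endpoint and at $b_{k-1}$. Here $0<\varepsilon_{k-1}<\varepsilon_{k-2}$.
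- We have $a_0/2<a_k<a_{k-1}$ and $\Delta_k:=\varsigma(b_k-b_{k-1})>0$, and

$$\varepsilon_{k-1}\Delta_k+\tau f_k\sigma_{k-1}^{1+p}<\varepsilon_{k-2}\Delta_k. \tag{25}$$

*The direction.* Set $g(b_k)=\varsigma\varepsilon_k$, with $\varepsilon_k>0$ to be chosen. As $\varepsilon_k\to0$,

$$F_k^Ty_{k-1}\to f_k(f_k-f_{k-1})<0,\qquad F_k^Ts_{k-1}\to0,\qquad s_{k-1}^Ty_{k-1}\to\varepsilon_{k-1}\Delta_k.$$

By (8) and (25), $\Phi_k$ tends to a limit $\Phi\in(0,\varepsilon_{k-2}\Delta_k)$. Write the third component of $d_k$ as $\varsigma D$. Then $D\to f_k^2\Delta_k/\Phi>f_k^2/\varepsilon_{k-2}$. We can thus fix $\varepsilon_k\le\varepsilon_{k-1}/2$ so that

$$\varepsilon_kD<f_k^2<\varepsilon_{k-2}D. \tag{26}$$

In particular $F_k^Td_k=-f_k^2+\varepsilon_kD<0$, so no restart occurs.

*The line search.* Take $\alpha=\xi\rho^i$, with $i\ge1$ so large that $b_k+\varsigma D\alpha/\rho\in I_k$. Extend $g$ on side $\varsigma$ of $b_k$ as follows:

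- $g=\varsigma\varepsilon_k$ from $b_k$ to $b_k+\varsigma D\alpha$;
- $g=\varsigma\varepsilon_{k-2}$ from $b_k+\varsigma D\alpha/\rho$ to the endpoint of $I_k$;
- $g$ is affine between these two pieces.

For every $\alpha'\ge\alpha/\rho$, (26) gives

$$F(x_k+\alpha'd_k)^Td_k\ge-f_k^2+\frac{\alpha'f_k^2}{2\xi}+\varepsilon_{k-2}D>0.$$

So all larger trial steps are rejected. On the other hand,

$$F(x_k+\alpha d_k)=(\alpha f_k/2,\ f_k+O(\alpha),\ \varsigma\varepsilon_k)\to F_k\quad\text{as }i\to\infty.$$

For large $i$, therefore, $\alpha$ is accepted and $\ell_k\asymp\alpha$, with constants that may depend on $k$. The new iterate is

$$x_{k+1}=(a_k-\ell_k\alpha f_k/2,\ \ 0,\ \ b_k-\varsigma\ell_k\varepsilon_k).$$

Let $I_{k+1}$ be the part of $I_k$ strictly on side $-\varsigma$ of $b_k$. For large $i$, we have $b_{k+1}\in I_{k+1}$ and $a_0/2<a_{k+1}<a_k$. Also $\Delta_{k+1}\asymp\alpha$, whereas $\sigma_k^{1+p}=o(\alpha)$ because $p>0$. Since $\varepsilon_k<\varepsilon_{k-1}$, (25) holds at stage $k+1$ for large $i$. Fixing such an $i$ completes the induction.

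*The limit.* Each endpoint of $I_k$ moves strictly inward at every second stage. So $\bigcap_kI_k$ is a nonempty compact interval, possibly a single point. Set $g=0$ on it. Since $\varepsilon_k\to0$, the function $g$ is continuous and nondecreasing. For $b\in\bigcap_kI_k$, the point $(0,0,b)$ solves (1). However, $\|F_k\|\ge f_k>a_0/4$ for all $k$, so the run fails. □

**Remark 4.5.** Theorem 3.5 is false if the memory $s_{k-1}$ is replaced by $d_{k-1}$, or equivalently by $z_{k-1}-x_{k-1}$. Take $F(a,v)=(-v,a)$ on $\Omega=\mathbf R^2$ and $x_0\ne0$. Then $x_{k+1}$ is the projection of $x_k$ onto the line $\mathbf Rz_k$.

Let $\varphi_k$ and $\psi_k$ be the clockwise arguments of $x_k$ and $d_k$. By induction,

$$\varphi_k<\varphi_{k+1}<\psi_k\le\varphi_k+\pi/2,\qquad\|x_{k+1}\|=\|x_k\|\cos(\varphi_{k+1}-\varphi_k).$$

Large parameters ensure that $0\le\psi_{k+1}-\psi_k\le2^{-k}$. The increments of $\varphi_k$ are then summable, so $\|x_k\|$ has a positive limit.

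The sign condition on $\beta_k$ is also needed. For $F(x)=x$ on $\mathbf R$, negative parameters can produce $d_k=-2^{-k}x_k$, and the run then fails.

Table 1 collects the conclusions for the family (7).

**Table 1.** Exponents that guarantee success on solvable problems, for any $\mu\ge0$.

| Constraint set | Monotone map | Exponents |
|---|---|---|
| No flat face | Continuous | All $p\ge0$ |
| Arbitrary | Continuous, with condition (a) of Theorem 4.3 | All $p\ge0$ |
| Arbitrary | Lipschitz | Exactly $0\le p<1/4$ |
| Arbitrary | Continuous | Exactly $p=0$ |

## 5. Application in Image De-Blurring

The de-blurring model used in [15] is

$$\min_x\ \tfrac12\|Ax-q\|^2+\phi\|x\|_1,\qquad\phi>0. \tag{27}$$

Following [4, 16], write $x=u-v$ and $\chi=(u,v)\ge0$, and put

$$M=\begin{pmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{pmatrix},\qquad D=\phi\mathbf 1+\begin{pmatrix}-A^Tq\\A^Tq\end{pmatrix}.$$

The map $F(\chi)=\min\{\chi,M\chi+D\}$ has a zero in $\Omega=\mathbf R^{2n}_+$, and every such zero yields a minimizer $u-v$ of (27). The orthant has flat faces, but this map satisfies the condition of Theorem 4.3 when $\|A\|\le1$.

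**Corollary 5.1.** *Let $\|A\|\le1$, as holds when $A$ consists of rows of an orthonormal wavelet matrix. For every $\chi_0\ge0$ and every choice of $\beta_k\ge0$, including $\beta_k^{DY}$, Algorithm 1 succeeds. Thus $u_k-v_k$ reaches or converges to a minimizer of (27).*

*Proof.* Since $0\preceq M\preceq2I$, the map $T(\chi)=\max\{0,\chi-M\chi-D\}$ is nonexpansive. Moreover $F=I-T$. Expanding $\|T(\chi)-T(\chi')\|^2\le\|\chi-\chi'\|^2$ gives

$$(F(\chi)-F(\chi'))^T(\chi-\chi')\ge\tfrac12\|F(\chi)-F(\chi')\|^2.$$

Hence $F$ is monotone and case (c) of Theorem 3.5 applies. □

In this application, the parameter can therefore be tuned freely without losing convergence.

## 6. Conclusion

When the displacement of the projected iterates is used as memory, a restart at non-descent directions makes every nonnegative conjugate parameter safe, unless a flat face of the constraint set passes through the solution set. On every set with a flat face, the unmodified Dai–Yuan formula can jam. Within the family (7), the regularization of [15] is stronger than Lipschitz maps require, by any power below one quarter. It is the only member of the family that works for all continuous monotone maps.

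We have not determined the critical exponent for Hölder continuous maps. The bounds in Theorem 3.6 count iterations rather than function evaluations, and we do not claim that they are tight. No numerical experiments are reported.
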